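# SUBGRADIENTS OF CONVEX FUNCTIONS RESTRICTED TO NONREFLEXIVE SUBSPACES

Claude

*Autonomous unpublished manuscript*

Let $f$ be a lower semicontinuous proper convex function on a Banach space $E$. Extending a theorem of Taylor, Luna proved that if $N$ is a reflexive subspace, then each subgradient of $f|_N$ is a norm limit of restrictions of subgradients of $f$ at nearby points. We prove a version for every closed subspace $N$ (Theorem 1.4). It has an error term which is computed from $f|_N$ alone, vanishes when $N$ is reflexive, and is best possible for each prescribed restriction and subgradient whenever $N\ne E$. This determines the weakest hypothesis on the restriction that can replace reflexivity. When the restriction is real valued, the error term is expressed through secants if $N$ is separable (Theorem 2.1), and through Fréchet derivatives if $N^*$ is separable (Theorem 2.2). For real valued restrictions to a proper subspace, Luna's conclusion always holds at points of Gâteaux differentiability exactly when $N$ is a Grothendieck space, and it always holds on a residual set exactly when $N$ is an Asplund space. Reflexive spaces and spaces not containing $l^1$ have similar characterizations (Theorem 2.4).

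**1.** All spaces are real Banach spaces. We write $B_E$ for the closed unit ball of $E$ and $\Gamma(E)$ for the set of lower semicontinuous (l.s.c.) proper convex functions on $E$. A real valued member of $\Gamma(E)$ is continuous. Throughout, $N$ is a closed subspace of $E$, and $N$ is also regarded as a subspace of $N^{**}$.

An *affine function* on $N$ has the form $a=\langle\cdot,u^*\rangle-\gamma$ with $u^*\in N^*$, and the same formula defines it on $N^{**}$. Each $h\in\Gamma(N)$ is the supremum of its affine minorants. Their supremum on $N^{**}$ is the biconjugate $h^{**}$, which is weak\* l.s.c.

Let $f\in\Gamma(E)$, suppose that $h=f|_N$ is proper, and let $y^*\in\partial h(y)\subset N^*$. We study the following assertion.

> **(L)** For each $\varepsilon>0$ there are $z\in E$ and $z^*\in\partial f(z)$ with
> $$\|z^*|_N-y^*\|\le\varepsilon,\qquad \|z-y\|\le\varepsilon,\qquad |\langle z-y,z^*\rangle|\le\varepsilon .$$

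Restrictions to a translate of $N$ reduce to this case. Taylor [15] proved (L) for one dimensional $N$. Luna [13, Theorem 1.5] proved it for reflexive $N$, and observed that some hypothesis is needed.

The later calculus of Hiriart-Urruty and Phelps [10] and Thibault [16] applies to all Banach spaces, but without reflexivity it yields weak\* approximation. Refinements, including norm approximation under additional hypotheses, are given by Fitzpatrick and Simons [5] and by Jules and Lassonde [12]. Correa, Hantoute and López [2] relate norm versions of the sum rule to the additivity of weak\* closed hulls in the bidual. To check such an identity, or a qualification condition, one has to know $f$ off $N$. Luna's theorem needs no such information, and we shall find everything of the form (L) that can be deduced without it.

We use the following result, which is [13, Corollary 1.4] together with the remark following it.

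**LEMMA 1.1.** [*Luna*]. *Let $F\in\Gamma(E)$ and $F(0)=0$. Assume that $\operatorname{epi}F$ is at positive distance from $B_N\times\{-\eta\}$ for every $\eta>0$. Then for every $\varepsilon>0$ there are $w\in E$ and $w^*\in\partial F(w)$ such that $\|w\|$, $|F(w)|$, $|\langle w,w^*\rangle|$ and $\|w^*|_N\|$ are all at most $\varepsilon$.*

For $h\in\Gamma(N)$, define the *lower extension* $\underline h:N^{**}\to[-\infty,\infty]$ by
$$\underline h(x^{**})=\sup\frac{h(x)-(1-\lambda)h^{**}(s^{**})}{\lambda}.$$
The supremum is over all $\lambda\in(0,1)$ and $s^{**}\in\operatorname{dom}h^{**}$ for which $x=\lambda x^{**}+(1-\lambda)s^{**}$ belongs to $N$, and $\sup\emptyset=-\infty$. Thus $\underline h$ is obtained by extrapolating along segments which cross $N$.

An affine minorant $a$ of $h$ satisfies $a(x)\le\lambda a(x^{**})+(1-\lambda)h^{**}(s^{**})$. Hence, for any family $\mathcal A$ of affine functions,
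$$h=\sup\mathcal A\ \text{ on }N\quad\Longrightarrow\quad \underline h\le\sup\mathcal A\ \text{ on }N^{**}.\tag{1}$$
In particular $\underline h\le h$ on $N$. Fixing $s^{**}\in\operatorname{dom}h$ and letting $\lambda\to1$, we see from lower semicontinuity that $\underline h=h$ on $N$. The next lemma is a converse of (1).

**LEMMA 1.2.** *Let $h\in\Gamma(N)$, let $Q\subset N^{**}$ be nonempty, convex and weak\* compact, and let $\beta\in R$. If $\underline h\le\beta$ on $Q$, then $h$ is the supremum of those of its affine minorants which are at most $\beta$ on $Q$.*

*Proof.* Put $P=Q\times\{\beta\}$ and $C=\operatorname{epi}h^{**}$. For $0<\lambda<1$ let
$$D_\lambda=\bigcup_{0\le\mu\le\lambda}\big(\mu P+(1-\mu)C\big).$$
This set is weak\* closed, because $[0,\lambda]\times P$ is compact, $C$ is closed and $\lambda<1$. The hypothesis and the definition of $\underline h$ give $D_\lambda\cap(N\times R)\subset\operatorname{epi}h$.

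Let $D$ be the weak\* closed convex hull of $P\cup C$, and fix $p\in\operatorname{epi}h$. Convexity of $C$ and closedness of $D_\lambda$ give $\lambda D+(1-\lambda)p\subset D_\lambda$. So if $d\in D\cap(N\times R)$, then $\lambda d+(1-\lambda)p\in\operatorname{epi}h$. Letting $\lambda\to1$, we obtain
$$D\cap(N\times R)=\operatorname{epi}h .$$

The closed convex set $D$ contains an upward vertical ray, so it is the epigraph of a weak\* l.s.c. convex function $H$. We have $H|_N=h$ and $H\le\beta$ on $Q$. Since $H$ is l.s.c., convex and finite somewhere, it is proper. It is therefore the supremum of its weak\* continuous affine minorants, and these have the required properties. ∎

The set of *generalized limits* of a bounded sequence $(x_n)$ in $N$ is
$$Q(x_n)=\{x^{**}\in N^{**}\mid \langle x^{**},u^*\rangle\le\limsup_n\langle x_n,u^*\rangle\text{ for all }u^*\in N^*\}.$$
It is convex and weak\* compact, and it contains all weak\* cluster points of the sequence. Consequently the maximum of an affine function $a$ on $Q(x_n)$ is $\limsup a(x_n)$.

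Let $h\in\Gamma(N)$ and $y^*\in\partial h(y)$, and let $\ell=h(y)+\langle\cdot-y,y^*\rangle$ be the corresponding *tangent*. Call $c\ge0$ *admissible* if there are $r>0$ and a sequence $(x_n)$ in $y+rB_N$ such that
$$\underline h\le\ell-cr\quad\text{on }Q(x_n).$$
The constant sequence $y$ shows that $0$ is admissible. The *defect* $\delta=\delta(h,y,y^*)\in[0,\infty]$ is the supremum of the admissible numbers. We also use the simpler quantity
$$\delta^\circ=\inf\{c\ge0\mid \underline h\ge\ell-c\|\cdot-y\|\text{ on }N^{**}\},$$
where $\inf\emptyset=\infty$. Neither number involves $E$.

Both numbers are unchanged by translating $h$ or subtracting an affine function from it, with the corresponding change in $(y,y^*)$. In proofs we may therefore *normalize*, so that $y=0$, $y^*=0$ and $h\ge h(0)=0$. Extensions of $h$ to $E$ are normalized in the same way, using a Hahn-Banach extension of $y^*$.

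**PROPOSITION 1.3.** *Let $h\in\Gamma(N)$ and $y^*\in\partial h(y)$.*

(a) *Suppose that $h$ is the supremum of a sequence of affine functions $a_k$. If $c>0$ and $x^{**}\ne y$ satisfy $(a_k-\ell)(x^{**})\le-c\|x^{**}-y\|$ for all $k$, then $\delta\ge c$.*

(b) *We always have $\delta\le\delta^\circ$, and equality holds if $N$ is separable.*

*Proof.* Normalize. In (a), put $r=\|x^{**}\|$. Goldstine's theorem gives $x_n\in rB_N$ with $a_k(x_n)\le-cr+1/n$ for $k\le n$. Each $a_k$ is then at most $-cr$ on $Q(x_n)$, so $c$ is admissible by (1).

If $c>0$ is admissible, any $x^{**}$ in the corresponding set $Q(x_n)$ has $\|x^{**}\|\le r$ and $\underline h(x^{**})\le-cr$. Thus $\delta\le\delta^\circ$.

Now let $N$ be separable and $0<c<\delta^\circ$. Choose $x^{**}\ne0$ with $\underline h(x^{**})\le-c\|x^{**}\|$. By Lemma 1.2, $h$ is the supremum of a family of affine functions $a$ with $a(x^{**})\le-c\|x^{**}\|$. The open sets $\{(x,\alpha)\mid\alpha<a(x)\}$ cover the separable metric space $\{(x,\alpha)\mid\alpha<h(x)\}$, so a countable subfamily has the same supremum. Part (a) gives $\delta\ge c$. ∎

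We come to the main result.

**THEOREM 1.4.** *Let $N$ be any closed subspace of a Banach space $E$. Let $h\in\Gamma(N)$, $y^*\in\partial h(y)$ and $\delta=\delta(h,y,y^*)$.*

(a) *Suppose that $\delta<\infty$. For every $f\in\Gamma(E)$ with $f|_N=h$ and every $\varepsilon>0$, there are $z\in E$ and $z^*\in\partial f(z)$ with*
$$\|z^*|_N-y^*\|\le\delta+\varepsilon,\quad \|z-y\|\le\varepsilon,\quad|\langle z-y,z^*\rangle|\le\varepsilon,\quad |f(z)-f(y)|\le\varepsilon .$$

(b) *Suppose that $N\ne E$ and $0\le c<\delta$. There are $f\in\Gamma(E)$ with $f|_N=h$ and a neighborhood $U$ of $y$ in $E$ such that*
$$\|z^*|_N-y^*\|>c\quad\text{whenever }z\in U\text{ and }z^*\in\partial f(z).$$

*Proof.* We may normalize. In (a) this alters the last two quantities by at most a fixed multiple of $\|z-y\|$, which is harmless since $\varepsilon$ is arbitrary.

(a) Let $c=\delta+\varepsilon/2$ and $F=f+c\|\cdot\|$. We claim that $F$ satisfies the hypothesis of Lemma 1.1. Otherwise there are $\eta>0$, $x_n\in B_N$ and $z_n\in E$ with
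$$\|z_n-x_n\|\to0,\qquad \limsup F(z_n)\le-\eta .$$
Passing to a subsequence, we may assume that $\|x_n\|\to\rho$ and that $\|x_n\|\le r$ for all $n$, where $r=\rho+\eta/c$. Every affine minorant $A$ of $f$ then satisfies
$$\limsup A(x_n)=\limsup A(z_n)\le\limsup f(z_n)\le-\eta-c\rho=-cr .$$
The restrictions of these minorants to $N$ have supremum $h$. By (1), $\underline h\le-cr$ on $Q(x_n)$. Thus $c$ is admissible, contrary to $c>\delta$. This proves the claim.

Apply Lemma 1.1 with $\varepsilon'=\min\{\varepsilon/2,\varepsilon/(1+c)\}$ to obtain $z\in E$ and $w^*\in\partial F(z)$. The norm is continuous, so the Moreau-Rockafellar sum rule gives $z^*\in\partial f(z)$ with $\|z^*-w^*\|\le c$. Hence $\|z^*|_N\|\le c+\varepsilon'$ and $\|z\|\le\varepsilon'$. Both $|\langle z,z^*\rangle|$ and $|f(z)|$ are at most $(1+c)\varepsilon'$.

(b) Choose $c<c_1<c_2$ with $c_2$ admissible, and take corresponding $r$ and $(x_n)$. By Lemma 1.2, $h$ is the supremum of a family $\mathcal A$ of affine functions with $\limsup a(x_n)\le-c_2r$. For each $a\in\mathcal A$ only finitely many $n$ satisfy $a(x_n)>-c_1r$. We can therefore choose $k(a)\ge0$ so that
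$$a(x_n)-k(a)/n\le-c_1r\quad\text{for all }n .$$

Fix $e\in E\setminus N$. The subspace $N\oplus Re$ is closed and its coordinate projections are continuous. Define
$$f(x+te)=\sup_{a\in\mathcal A}\big(a(x)-k(a)t\big)\qquad(x\in N,\ t\ge0),$$
and put $f=\infty$ elsewhere. Then $f\in\Gamma(E)$ and $f|_N=h$. Moreover $f(x_n+te)\le-c_1r$ whenever $t\ge1/n$.

Suppose that $z^*\in\partial f(z)$, so that $z=x+te$ with $x\in N$ and $t\ge0$. The subgradient inequality at $x_n+(t+1/n)e$ gives
$$-c_1r\ge f(z)+\langle x_n-x,z^*\rangle+\langle e,z^*\rangle/n .$$
Letting $n\to\infty$, we find that
$$\|z^*|_N\|\ge\frac{c_1r+f(z)}{r+\|x\|}.$$
As $z\to0$ we have $x\to0$ and $\liminf f(z)\ge0$. The right side therefore exceeds $c$ for all such $z$ near $0$. ∎

Combining the theorem with Proposition 1.3 gives the exact substitute for reflexivity.

**COROLLARY 1.5.** *Let $N\ne E$, $h\in\Gamma(N)$ and $y^*\in\partial h(y)$. Then* (L) *holds for every $f\in\Gamma(E)$ extending $h$ if and only if $\delta(h,y,y^*)=0$. The inequality*
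$$\underline h(x^{**})\ge h(y)+\langle x^{**}-y,y^*\rangle\quad\text{for all }x^{**}\in N^{**}\tag{2}$$
*is sufficient for this, and it is also necessary if $N$ is separable.*

For reflexive $N$, (2) is just the subgradient inequality, and Luna's theorem follows. The next corollary gives other cases. Its second condition is the analogue for convex functions of the unique extension property of functionals studied by Godefroy [7].

**COROLLARY 1.6.** *Let $h\in\Gamma(N)$ and $y^*\in\partial h(y)$. Each of the following conditions implies* (2), *and hence* (L) *for every $f\in\Gamma(E)$ extending $h$.*

(a) *There is a closed subspace $M\subset N$ such that $N/M$ is reflexive and $(h-\ell)(y+m)=o(\|m\|)$ as $m\to0$ in $M$.*

(b) *The function $h$ is continuous at $y$, and the canonical image of $y^*$ in $N^{***}$ is the only subgradient of $h^{**}$ at $y$ which agrees with $y^*$ on $N$.*

*Proof.* Normalize, and put
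$$q(x^{**})=\inf\{h^{**}(n+tx^{**})/t\mid n\in N,\ t>0\}\ge0 .$$
In the definition of $\underline h(x^{**})$ take $s^{**}=n-tx^{**}$ and $\lambda=t/(1+t)$. Then $x=n/(1+t)\in N$ and $h(x)\ge0$. It follows that
$$\underline h(x^{**})\ge-q(-x^{**}),\tag{3}$$
so it suffices to show that $q=0$.

In case (a), reflexivity of $N/M$ gives $N^{**}=N+M^{\perp\perp}$. For $m^{**}\in M^{\perp\perp}$, Goldstine's theorem and weak\* lower semicontinuity give
$$h^{**}(tm^{**})\le\sup\{h(m)\mid m\in M,\ \|m\|\le t\|m^{**}\|\}=o(t).$$
Hence $q=0$.

In case (b), the same reasoning shows that $h^{**}$ is bounded above near $0$. Thus $q$ is finite, and it is sublinear because $h^{**}$ is convex. Also $q\le h^{**}$ and $q|_N=0$. If $q(x^{**})>0$, the Hahn-Banach theorem gives a linear functional $\Phi\le q$ with $\Phi(x^{**})>0$. Then $\Phi$ is continuous, vanishes on $N$, and is a nonzero subgradient of $h^{**}$ at $0$. This contradicts (b). ∎

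The case $M=\{0\}$ of (a) is Luna's theorem. The case $M=N$ shows that (L) holds, for an arbitrary closed subspace, wherever $f|_N$ is Fréchet differentiable. Nearby points are still needed in this case. Indeed, on $N\times R$ the function equal to $-\sqrt t$ for $t\ge0$ and to $\infty$ for $t<0$ vanishes on $N$ but has no subgradient there.

We give two examples with $h=\|\cdot\|$. First suppose that $N\neq\{0\}$ and that each member of $N^*$ has a unique norm preserving extension to $N^{**}$. This is true of $c_0$ and of the compact operators on a Hilbert space [9, Chapter III]. By (b), $u^*\le\underline h$ for every norm attaining $u^*$ of norm one. The set of functionals dominated by $\underline h$ is convex and norm closed, so it contains $B_{N^*}$ by the Bishop-Phelps theorem. Thus (L) holds at every $(y,y^*)$ for every $f\in\Gamma(E)$ which agrees with the norm on $N$.

For the norm of $l^1$, on the other hand, $\delta(h,0,0)=1$. The upper bound follows from (3). For the lower bound apply Proposition 1.3(a), with the $a_k$ running through the sign sequences which are eventually $-1$, and with $x^{**}$ a weak\* cluster point of the unit vectors.

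**2.** We now compute the defect of a real valued $h$ without using the bidual, and then relate its vanishing to the geometry of $N$.

For $x\in N$ and $t>0$, define
$$s_{x,t}(v)=h(x)+\frac{h(x)-h(x+t(x-v))}{t}\qquad(v\in N).$$
This is the value at $v$ of the secant of $h$ through $x+t(x-v)$ and $x$. Let $\Sigma(h)$ be the convex hull of the functions $s_{x,t}$. Averages of difference quotients at several points were used by Deville [3] to describe small combinations of slices, and the following formula is in the same spirit.

**THEOREM 2.1.** *Let $h\in\Gamma(N)$ be real valued and let $y^*\in\partial h(y)$. Then*
$$\delta(h,y,y^*)\le\sup_{r>0}\ \frac1r\ \inf_{s\in\Sigma(h)}\ \sup_{v\in y+rB_N}\big(\ell(v)-s(v)\big),$$
*and equality holds if $N$ is separable.*

*Proof.* Normalize, and call the right side $\sigma$. If $w=x+t(x-v)$, every affine function $a$ satisfies $a(v)=a(x)+(a(x)-a(w))/t$. So for an affine minorant $a$ of $h$,
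$$a(v)\ge s_{x,t}(v)-(1+1/t)\big(h(x)-a(x)\big),\tag{4}$$
$$a(v)\le s_{x,t}(v)\quad\text{if }a(w)=h(w).\tag{5}$$

Let $c$ be admissible, with corresponding $r$ and $(x_n)$. By Lemma 1.2 we can make $h(x)-a(x)$ arbitrarily small in (4) while keeping $\limsup a(x_n)\le-cr$. Hence $\limsup_n s_{x,t}(x_n)\le-cr$. The same inequality follows for every $s\in\Sigma(h)$, so $c\le\sigma$. Thus $\delta\le\sigma$.

Now let $N$ be separable and $0<c<\sigma$. There is $r>0$ such that every $s\in\Sigma(h)$ takes a value less than $-cr$ on $rB_N$. Let $\lambda=(\lambda_1,\dots,\lambda_m)$ be a probability vector with rational entries. Denote by $O_\lambda$ the set of sequences $(w_i)\in N^{\mathbb N}$ such that, for some $v\in rB_N$ and $t>0$,
$$\sum_{i=1}^m\lambda_is_{p_i,t}(v)<-cr,\qquad\text{where }p_i=\frac{w_i+tv}{1+t}.$$

Since $h$ is continuous, $O_\lambda$ is open in the product topology. It is also dense. Indeed, given $p_1,\dots,p_m$ and $t>0$, the choice of $r$ supplies $v\in rB_N$ satisfying the displayed inequality. The corresponding point $w_i=p_i+t(p_i-v)$ is within $t(\|p_i\|+r)$ of $p_i$, and $t$ may be as small as we please.

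The sequences with dense range also form a dense $G_\delta$ subset of $N^{\mathbb N}$. By Baire's theorem, one such sequence $(w_i)$ belongs to every $O_\lambda$. Let $a_i$ be a tangent to $h$ at $w_i$. The function $\sup_i a_i$ is finite, l.s.c. and convex, hence continuous. It agrees with $h$ on a dense set, so it equals $h$.

By (5), every rational convex combination of the $a_i$ takes a value less than $-cr$ on $rB_N$. Hence every convex combination has infimum at most $-cr$ there. It follows that for each $m$ there is $x_m\in rB_N$ with
$$a_i(x_m)<-cr+1/m\qquad(i\le m).$$
For otherwise we could separate the convex set $\{(a_i(v))_{i\le m}\mid v\in rB_N\}$ from $(-\infty,-cr+1/m)^m$ in $R^m$. That would give a convex combination of the $a_i$ which is at least $-cr+1/m$ on $rB_N$.

By (1), $\underline h\le-cr$ on $Q(x_m)$. Thus $c\le\delta$. ∎

Recall that $N$ is an *Asplund space* if every continuous convex function on $N$ is Fréchet differentiable on a dense $G_\delta$ set. Spaces with separable dual have this property [4, Chapter I].

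For $\eta>0$, let $T_\eta$ be the set of derivatives $h'(x)$ at those points $x$ of Fréchet differentiability for which
$$h(x)+\langle y-x,h'(x)\rangle\ge h(y)-\eta .$$

**THEOREM 2.2.** *Suppose that $N^*$ is separable, that $h\in\Gamma(N)$ is real valued, and that $y^*\in\partial h(y)$. Then*
$$\delta(h,y,y^*)=\sup_{\eta>0}\operatorname{dist}(y^*,\operatorname{conv}T_\eta).$$

*Proof.* Normalize, and call the right side $d$. If $c$ is admissible, there are $r>0$ and $x^{**}$ with $\|x^{**}\|\le r$ and $\underline h(x^{**})\le-cr$. By Corollary 1.6(a), $\underline h$ dominates the tangent at each point of Fréchet differentiability. Therefore $\langle x^{**},u^*\rangle\le-cr+\eta$ for $u^*\in\operatorname{conv}T_\eta$, and so $\|u^*\|\ge c-\eta/r$. This proves that $\delta\le d$.

Conversely, let $0<c<d$. By separation there are $\eta>0$ and $x^{**}$ of norm one with $\langle x^{**},u^*\rangle\le-c$ on $T_\eta$. Choose a dense sequence of points of Fréchet differentiability, and let $a_k=u_k^*-\gamma_k$ be the tangents there. Then $\gamma_k\ge0$, and $h=\sup a_k$ as in the preceding proof.

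Choose $\rho>0$ with $h\le1$ on $\rho B_N$, so that $\|u_k^*\|\le(1+\gamma_k)/\rho$. Take $0<r\le\rho/2$ with $r(c+1/\rho)\le\eta/2$. If $\gamma_k\le\eta$, then $u_k^*\in T_\eta$ and $a_k(rx^{**})\le-cr$. If $\gamma_k>\eta$, then
$$a_k(rx^{**})\le\frac r\rho(1+\gamma_k)-\gamma_k\le\frac r\rho-\frac\eta2\le-cr .$$
Proposition 1.3(a) gives $\delta\ge c$. ∎

For example, let $N=c_0$ and $h(x)=\sup_n x_n$. Then $\partial h(0)$ consists of the nonnegative $y^*\in l^1$ with $\sum y_n^*\le1$, and the Fréchet derivatives of $h$ are the coordinate functionals. Hence
$$\delta(h,0,y^*)=1-\sum_n y^*_n .$$
So the validity of (L) for all extensions can depend on the subgradient as well as on the point.

The next lemma supplies one extension which serves for all points at once.

**LEMMA 2.3.** *Let $(u_k^*)$ be a bounded sequence in $N^*$ with norm closed convex hull $G$, and let $h=\sup_k u_k^*$. If $N\ne E$, there is $f\in\Gamma(E)$ extending $h$ such that $z^*|_N\in G$ for every subgradient $z^*$ of $f$. Consequently $\delta(h,y,y^*)\ge\operatorname{dist}(y^*,G)$ whenever $y^*\in\partial h(y)$.*

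*Proof.* Fix $e\in E\setminus N$. Put $f(x+te)=\sup_k(\langle x,u_k^*\rangle-kt)$ for $x\in N$ and $t\ge0$, and put $f=\infty$ elsewhere. This function is l.s.c. and sublinear, so each of its subgradients $z^*$ satisfies $z^*\le f$.

Suppose that $z^*|_N\notin G$. Separation and Goldstine's theorem give numbers $\beta<\beta'$ and points $x_n\in B_N$ with
$$\langle x_n,u_k^*\rangle<\beta\quad(k\le n),\qquad\langle x_n,z^*\rangle>\beta'.$$
With $t_n=(|\beta|+\sup_k\|u_k^*\|)/n$ we have $f(x_n+t_ne)\le\beta$. Hence $\beta'+t_n\langle e,z^*\rangle\le\beta$, which is false for large $n$. The last assertion follows from Theorem 1.4(a). ∎

The space $N$ is a *Grothendieck space* if weak\* null sequences in $N^*$ are weakly null. A *weak\* slice* of $C\subset N^*$ is a nonempty set of the form $\{u^*\in C\mid\langle x,u^*\rangle>\alpha\}$ with $x\in N$. We shall need three known results.

(I) If $N$ is not reflexive, there are $x_n\in B_N$ and $u_k^*\in B_{N^*}$ such that $\langle x_n,u_k^*\rangle$ equals $1/2$ for $k\le n$ and $0$ for $k>n$ (James [11]).

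(II) If $N$ is not an Asplund space, there are a separable closed subspace $S$, a nonempty weak\* compact convex set $C_0\subset S^*$ and $\theta>0$ such that all weak\* slices of $C_0$ have diameter greater than $\theta$. One takes the dual ball of a rough norm on $S$ [4, Chapter I].

(III) If $N$ contains no isomorphic copy of $l^1$, every nonempty weak\* compact convex subset of $N^*$ has convex combinations of weak\* slices of arbitrarily small diameter (Bourgain; see [6, Chapter VI]).

We also use a standard lifting argument. Let $S$ be a closed subspace of $N$, let $\pi:N^*\to S^*$ be the restriction map, and let $C_0\subset S^*$ be nonempty, convex and weak\* compact. By the Hahn-Banach theorem and Zorn's lemma, there is a minimal weak\* compact convex set $C$ with $\pi(C)=C_0$. We call it a *minimal lifting* of $C_0$. Suppose that $u_k^*\in C$ and that the convex hull of the $\pi u_k^*$ is weak\* dense in $C_0$. By minimality, $\sup_k u_k^*$ is then the support function of $C$.

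In the proof below, the function in (b) is of the kind used by Borwein and Fabian [1], and the category argument in (c) follows Preiss and Zajíček [14]. Part (d) is related to the work of Godefroy and Kalton [8] on minimal norming subspaces.

**THEOREM 2.4.** *Let $N$ be a proper closed subspace of a Banach space $E$. Let $\mathcal F$ be the set of $f\in\Gamma(E)$ which are finite on $N$.*

(a) *$N$ is reflexive if and only if* (L) *holds for all $f\in\mathcal F$, $y\in N$ and $y^*\in\partial(f|_N)(y)$.*

(b) *$N$ is a Grothendieck space if and only if* (L) *holds whenever $f\in\mathcal F$ and $y^*$ is the Gâteaux derivative of $f|_N$ at $y$.*

(c) *If $N$ is an Asplund space and $f\in\mathcal F$, then* (L) *holds for all $y$ in a dense $G_\delta$ subset of $N$ and all $y^*\in\partial(f|_N)(y)$. If $N$ is not an Asplund space, there is $f\in\mathcal F$ such that the set of $y$ at which* (L) *holds for some $y^*\in\partial(f|_N)(y)$ is meager in $N$.*

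(d) *If $N$ contains no copy of $l^1$ and $h$ is continuous and sublinear on $N$, then $\{y^*\in\partial h(0)\mid\delta(h,0,y^*)=0\}$ is weak\* dense in $\partial h(0)$. If $N$ contains a copy of $l^1$, this set is empty for some such $h$.*

*Proof.* We use Corollary 1.5 to pass between (L) and the vanishing of the defect.

(a) One direction is Luna's theorem. If $N$ is not reflexive, take the sequences in (I) and put $h=\sup u_k^*$. A weak\* cluster point $y^*$ of $(u_k^*)$ belongs to $\partial h(0)$ and vanishes at every $x_n$. Each convex combination of the $u_k^*$ equals $1/2$ at $x_n$ for large $n$. Lemma 2.3 gives $\delta(h,0,y^*)\ge1/2$.

(b) Let $N$ be a Grothendieck space, let $y^*$ be the Gâteaux derivative of $h=f|_N$ at $y$, and normalize. Suppose that $\underline h(x^{**})\le\beta<0$. Lemma 1.2 gives affine minorants $a_k=u_k^*-\gamma_k$ with $\gamma_k\to0$ and $a_k(x^{**})\le\beta$. For each $v\in N$,
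$$\limsup_k\langle v,u_k^*\rangle\le\inf_{t>0}h(tv)/t=0 .$$
So $(u_k^*)$ is weak\* null, and hence weakly null. Then $a_k(x^{**})\to0$, a contradiction. Thus (2) holds.

If $N$ is not a Grothendieck space, there are a weak\* null sequence $(u_k^*)$, a unit vector $x^{**}$ and $\theta>0$ with $\langle x^{**},u_k^*\rangle\le-\theta$ for all $k$. The function $h=\sup_k(u_k^*-1/k)$ is finite and satisfies $h\ge h(0)=0$. Its Gâteaux derivative at $0$ is $0$, because
$$h(tv)/t=\sup_k\big(\langle v,u_k^*\rangle-1/(kt)\big)\to0\quad\text{as }t\downarrow0 .$$
Proposition 1.3(a) gives $\delta(h,0,0)\ge\theta$.

(c) The first assertion follows from Corollary 1.6(a) with $M=N$.

For the second, take $S$, $C_0$ and $\theta$ as in (II), and let $C$ be a minimal lifting of $C_0$. If $U$ is a weak\* slice of $C$, then $\pi(C\setminus U)$ is a proper compact convex subset of $C_0$. It misses some weak\* slice of $C_0$, and that slice lies in $\pi(U)$. Hence $\operatorname{diam}U>\theta$.

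Since $S$ is separable, $C_0$ has a weak\* dense sequence. Lift it to a sequence $(u_k^*)$ in $C$, so that $h=\sup u_k^*$ is the support function of $C$. Take $f$ and $G$ from Lemma 2.3. If (L) holds at $(y,y^*)$, then $y^*\in G$. As $G$ is norm separable, it suffices to show that for each $g^*\in N^*$ the set
$$Y=\{y\in N\mid\operatorname{dist}(g^*,\partial h(y))<\theta/4\}$$
is nowhere dense.

Fix $y\in N$ and $t>0$. The slice $\{u^*\in C\mid\langle y,u^*\rangle>h(y)-t\theta/4\}$ contains some $u^*$ with $\|u^*-g^*\|>\theta/2$. Choose a unit vector $v$ with $\langle v,u^*-g^*\rangle>\theta/2$. Then $y+tv$ belongs to the open set
$$W=\{w\in N\mid h(w)-h(w-tv)>t\langle v,g^*\rangle+t\theta/4\}.$$
If $w\in W$ and $w^*\in\partial h(w)$, then $t\langle v,w^*\rangle\ge h(w)-h(w-tv)$, so $\|w^*-g^*\|>\theta/4$. Thus $W$ misses $Y$. Since $y$ and $t$ were arbitrary, $Y$ is nowhere dense.

(d) Suppose that $N$ contains no copy of $l^1$, and put $C=\partial h(0)$. Call a nonempty, convex, relatively weak\* open subset of $C$ a *cell*. Apply (III) to the weak\* closure of a cell and intersect the resulting slices with the cell. This shows that every cell contains convex combinations of cells of arbitrarily small diameter.

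Start from any cell $U$ and repeat this operation on each cell that occurs. We obtain sets $U\supset M_1\supset M_2\supset\cdots$, where each $M_j$ is a convex combination of cells and $\operatorname{diam}M_j\le1/j$. The norm closures of the $M_j$ have a common point $y^*$, which lies in the closure of $U$. The points so obtained are therefore weak\* dense in $C$. Every convex weak\* dense subset of $C$ meets each $M_j$, and so has $y^*$ in its norm closure.

We verify (2) for such a point $y^*$ and $y=0$. Suppose that $\underline h(x^{**})\le\beta$ with $\beta\in R$. For $\eta>0$ put
$$G=\{u^*\in C\mid\langle x^{**},u^*\rangle\le\beta+\eta\}.$$
The affine minorants of $h$ are the functions $u^*-\gamma$ with $u^*\in C$ and $\gamma\ge0$. Given $x\in N$ and $0<\eta'<\eta$, Lemma 1.2 provides one which is at most $\beta$ at $x^{**}$ and exceeds $h(x)-\eta'$ at $x$. It has $\gamma<\eta'$, so $u^*\in G$ and $\langle x,u^*\rangle>h(x)-\eta'$. Thus $G$ has support function $h$. Being convex, $G$ is weak\* dense in $C$, and being norm closed, it contains $y^*$. Letting $\eta\to0$ gives $\langle x^{**},y^*\rangle\le\beta$, which proves (2).

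Finally, suppose that $N$ has a subspace $S$ isomorphic to $l^1$. Identify $S^*$ with $l^\infty$, let $C$ be a minimal lifting of $B_{l^\infty}$, and let $h$ be the support function of $C$. The sign sequences which are eventually $1$ form a countable set whose convex hull is weak\* dense in $B_{l^\infty}$. Lift them to $C$ and apply Lemma 2.3. It follows that if $\delta(h,0,y^*)=0$, then the sequence $\pi y^*$ converges to $1$. The same argument with the sign sequences which are eventually $-1$ shows that it converges to $-1$. Hence there is no such $y^*$. ∎
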